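# Preconditioning Beyond the Cube-Root Barrier: Sharp Almost-Sure Exponents for the Last Iterate of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex problems with finite-variance noise, the best almost-sure exponent for the last iterate of stochastic gradient descent (SGD) is $1/3$. We determine what happens when the stepsize is replaced by an arbitrary positive semidefinite preconditioner computed from past gradients. The optimal exponent becomes $2/5$ in every finite dimension and $3/8$ in infinite dimension. Both rates are attained, up to logarithms, by rank-one preconditioners that use no problem constants. The matching lower bounds cover every randomized rule and hold under time-homogeneous i.i.d. oracles. From dimension two onward, diagonal preconditioners and those of bounded condition number remain at $1/3$. Full-matrix preconditioning therefore gives a polynomial gain that coordinatewise scaling cannot, but it does not recover the exponent $1/2$ of iterate averaging.

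## 1 Introduction

Many stochastic optimizers multiply the gradient by a matrix learned during the run:
$$x_{t+1}=x_t-P_tg_t. \tag{1}$$
Examples include natural gradient and stochastic quasi-Newton methods (Amari, 1998; Byrd et al., 2016), and AdaGrad and Shampoo with their statistics delayed by one step (Duchi et al., 2011; Gupta et al., 2018). We call $P_t$ *predictable* when it is computed before $g_t$ is drawn. Preconditioning is usually studied for its effect on constants. We show that it changes the exponent of convergence along a single trajectory.

For smooth convex objectives and finite-variance noise, Anonymous (2026) proved that the best almost-sure last-iterate exponent of a deterministic stepsize schedule is $1/3$, and asked whether adapting to the trajectory can help. Ou et al. (2026) showed that bounded predictable scalar stepsizes cannot, already in the plane. Their example makes one number serve two directions: a flat one that needs large steps and a noisy one that needs small steps. A matrix does not face this conflict. The update (1) is still affine in the fresh gradient, however, so it cannot discard an extreme sample. This leads to the following question.

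> *How fast can the last iterate converge almost surely when the preconditioner may be any function of the past?*

Two issues must be settled.

1. Can a matrix learned from noisy gradients beat $1/3$ on every instance, even when there are infinitely many directions to learn?
2. Can it reach the exponent $1/2$ that is available through averaging (Sebbouh et al., 2021)?

The answers are yes and no, and we find the exact thresholds.

1. **In finite dimension the optimal exponent is $2/5$.** A rank-one rule attains it, and no rule does better even on the real line.
2. **In infinite dimension the optimal exponent is $3/8$.** The cube-root barrier can thus be broken with no dependence on dimension, but by a strictly smaller margin.
3. **Diagonal and well-conditioned preconditioners stay at $1/3$.** This holds in every dimension $d\ge2$.

One quantity explains all three numbers. Suppose the objective gap must stay of order $\varepsilon$ while the iterate follows a descent path of unit length. Let $R(a)$ be the *room* at position $a$: how far noise can push the iterate, along the directions the preconditioner uses, before the gap becomes too large. Traversing the path safely takes about
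$$\varepsilon^{-2}\int \frac{da}{R(a)^2} \tag{2}$$
iterations. The best attainable values of the integral are as follows.

| Preconditioners | $\int da/R^2$ | Iterations | Exponent |
|---|---|---|---|
| scalar, diagonal or well-conditioned, $d\ge 2$ | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ | $1/3$ |
| arbitrary, infinite dimension | $\varepsilon^{-2/3}$ | $\varepsilon^{-8/3}$ | $3/8$ |
| arbitrary, finite dimension | $\varepsilon^{-1/2}$ | $\varepsilon^{-5/2}$ | $2/5$ |

**Related work and positioning.** Liu & Yuan (2024) obtained every exponent below $1/3$ for SGD. The closest results to ours are the scalar lower bounds of Anonymous (2026) and Ou et al. (2026), whose opposition between shocks and slow progress is our starting point. Under sub-Gaussian noise, scalar schedules already achieve $t^{-1/2}$ up to logarithms (Li et al., 2026). Chezhegov et al. (2026) bound the last iterate of clipped SGD, whose effective stepsize is not predictable. Recent analyses of general preconditioners address worst-case complexity under heavy tails (Fang et al., 2026) and the central limit theorem for averaged iterates (An & Huo, 2026). We know of no earlier predictable preconditioner that beats $1/3$ on this class, and of no lower bound excluding an exponent below $1/2$ for all of them.

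Several of our tools have earlier origins. We select targets by the center-of-gravity rule (Levin, 1965), or by projection onto an intersection of cuts (Haugazeau, 1968; Lemaréchal et al., 1995). Searching along the line toward an auxiliary point appears in Bubeck & Lee (2016) and Nesterov et al. (2021). The gradient estimator is from Nemirovski & Yudin (1983). Our hidden directions follow Nemirovski (1994), and their scaling resembles that for ball oracles (Carmon et al., 2020). Oracles that reveal a gradient only rarely were used by Arjevani et al. (2023).

## 2 Problem Setup and Main Results

Let $\mathcal H$ be $\mathbb R^d$ or $\ell_2$. A *rule* chooses each $P_t$ in (1) to be a bounded, self-adjoint, positive semidefinite operator. The choice is a measurable function of a random seed, $x_0$, and $g_0,\dots,g_{t-1}$.

An *admissible instance* has a convex objective $f$ with an $L$-Lipschitz gradient and at least one minimizer. Write $F=f-\min f$. The seed and $x_0$ are $\mathcal F_0$-measurable, $g_t$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We impose the conditional ABC condition (Khaled & Richtárik, 2023):
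$$\mathbb E_tg_t=\nabla f(x_t),\qquad \mathbb E_t\|g_t\|^2\le AF(x_t)+B\|\nabla f(x_t)\|^2+C. \tag{3}$$
The rule knows $\mathcal H$ but not $L,A,B,C$. An oracle is *time-homogeneous i.i.d.* if $g_t=g(x_t,Z_t)$ for a fixed map $g$ and i.i.d. variables $Z_t$ independent of the seed.

Let $\rho(\mathcal H)$ be the supremum of all $q$ for which some rule gives $t^qF(x_t)\to0$ almost surely on every admissible instance in $\mathcal H$.

**Theorem 2.1 (Achievable rates with rank-one preconditioners).** *There are an absolute constant $c$ and deterministic rules with $\operatorname{rank}P_t\le1$ such that, on every admissible instance, almost surely,*
$$F(x_t)=\begin{cases}O(t^{-2/5}\log^ct),&\mathcal H=\mathbb R^d,\\ O(t^{-3/8}\log^ct),&\mathcal H=\ell_2.\end{cases} \tag{4}$$

The implied constants may depend on the instance and the sample path. The bounds cover every iterate, including those that follow a shock.

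**Theorem 2.2 (Barriers for arbitrary rules).** *Let $\mathcal H=\mathbb R^d$ and $r>2/5$, or let $\mathcal H=\ell_2$ and $r>3/8$. For every rule there is an admissible instance, with $x_0=0$ and a time-homogeneous i.i.d. oracle, such that*
$$\limsup_{t\to\infty}\,(t+1)^rF(x_t)=+\infty\quad\text{almost surely}. \tag{5}$$

The instance is drawn from a distribution that does not depend on the rule.

**Corollary 2.3 (Sharp exponents).** *We have $\rho(\mathbb R^d)=2/5$ for every $d\ge1$, and $\rho(\ell_2)=3/8$.*

For $d=1$ a preconditioner is a stepsize. Predictable stepsizes therefore improve on deterministic schedules on the line, although they do not in the plane. The next result extends the planar obstruction to two common matrix classes.

**Proposition 2.4 (Diagonal and well-conditioned rules).** *Let $d\ge2$ and $r>1/3$. Suppose a rule on $\mathbb R^d$ uses only diagonal matrices, or only matrices of uniformly bounded condition number. Then (5) holds on an admissible instance with additive i.i.d. noise.*

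The choice $P_t=(t+1)^{-2/3}I$ attains every exponent below $1/3$ (Anonymous, 2026, Theorem 2.1), so this threshold is also sharp.

## 3 Proof Overview

This section is informal and ignores logarithms. Complete proofs are in the appendices.

### 3.1 Upper bound: from a straight path to a safe path

With $P_t=\alpha\,v\otimes v$, both drift and noise act along the line spanned by $v$. Moving a distance $\Delta$ down a slope $\varepsilon$ in $\varepsilon^{-2}$ iterations produces a random displacement with second moment about $\Delta^2$. This exceeds the room $R$ with probability at most about $\Delta^2/R^2$. Summing along the path and requiring a small total probability gives (2).

We therefore need a descent path whose tangent lines stay close to the sublevel set. We keep a convex set of candidate minimizers, choose a target $z$ in it, and move toward $z$ while the slope is at least of order $\varepsilon$. When the slope becomes smaller, the gradient gives a cut that removes $z$.

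In finite dimension we take $z$ to be the centroid. The path then has $O(d\log(1/\varepsilon))$ straight pieces. At distance $a$ from the nearer end of a piece, the room is at least $a+\sqrt\varepsilon$. Each piece contributes about $\varepsilon^{-1/2}$ to the integral.

In infinite dimension we take the candidate of minimum norm. There may be many turns, but nestedness gives
$$\|z_j-z_i\|^2\le\|z_j\|^2-\|z_i\|^2\qquad(i\le j). \tag{6}$$
Over a typical stretch of length $\tau$, the direction changes by $\sqrt\tau$ and the path leaves its tangent by $\tau^{3/2}$. Smoothness tolerates a deviation of $\sqrt\varepsilon$. The typical room is thus $\tau=\varepsilon^{1/3}$.

### 3.2 Lower bound: hidden walls versus limited descent

In $\ell_2$, we force the iterate to advance along a direction $e$ past many penalty terms, or *walls*. Avoiding a wall requires a random direction that stays hidden until the wall is approached. Overshooting the explored range by $w$ then costs about $w^3$. At tolerance $\varepsilon$, jumps must stay below $w=\varepsilon^{1/3}$, and noise along $e$ forces $\sum\langle e,P_te\rangle^2\lesssim w^2$.

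Positive semidefiniteness gives
$$\langle e,P_t\nabla f\rangle^2\le\langle e,P_te\rangle\,\langle\nabla f,P_t\nabla f\rangle. \tag{7}$$
The last factor measures descent, so its sum is at most about $\varepsilon$. By Hölder's inequality, the advance between times $T$ and $2T$ is at most about $\sqrt{w\varepsilon}\,T^{1/4}$. For $\varepsilon=T^{-r}$ this is $T^{1/4-2r/3}$, which is summable over dyadic $T$ when $r>3/8$.

On the line, we put a wall at a random point of a plateau with slope $\varepsilon$. The oracle is nonzero with probability $\varepsilon^2$, and a safe move has length at most $\sqrt\varepsilon$. Reaching the wall takes $\varepsilon^{-5/2}$ iterations.

For diagonal rules, any exponent above $1/3$ forces the iterates themselves to converge at a polynomial rate. This is statistically impossible at a sufficiently flat minimum of unknown location.

## 4 Further Discussions

### 4.1 Information available to the rule

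The proof of Theorem 2.2 is unchanged if the rule also receives the exact gradient at each iterate, and the Hessian wherever it exists. Better local curvature estimates therefore cannot improve the exponents. The finite-dimensional proof uses only that $g_t=0$ implies $x_{t+1}=x_t$, so it also covers preconditioners that depend on $g_t$. The other two lower bounds use predictability. Momentum methods are outside the model.

### 4.2 Limitations

Our rules pause, with $P_t=0$, to estimate gradients, and they solve a geometric subproblem after each cut. They establish what is attainable and are not proposed as practical optimizers. We have not optimized the logarithms. The noise in Theorem 2.2 depends on the current point, and the optimal exponents under additive i.i.d. noise remain open.

## 5 Conclusion

The exponent $1/3$ belongs to scalar, diagonal and well-conditioned steps. General predictable preconditioning has exponent $2/5$ in finite dimension and $3/8$ in infinite dimension. The gain comes from steering noise along directions in which the sublevel set is long. It is limited by the need to discover where those directions end. Whether a standard quasi-Newton update attains either exponent is a natural next question.

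## A Preliminary Results

We use four standard facts.

- Smoothness gives $\|\nabla f\|^2\le2LF$, so $\sqrt{2F}$ is $\sqrt L$-Lipschitz.
- A closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum, 1960).
- If nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le V_t-U_t+\beta_t$, then $\sum U_t<\infty$ almost surely on $\{\sum\beta_t<\infty\}$ (Robbins & Siegmund, 1971).
- Almost surely, events $E_t\in\mathcal F_{t+1}$ occur infinitely often exactly when $\sum\mathbb P(E_t\mid\mathcal F_t)=\infty$ (conditional Borel–Cantelli).

**Lemma A.1 (Gradient estimation).** *Suppose $\mathbb E_t\|g_t\|^2\le1$ at the current point $x$. Using $m\lceil144\varepsilon^{-2}\rceil$ iterations with $P_t=0$, one can compute $\hat g$ such that $\|\hat g-\nabla f(x)\|\le\varepsilon$ with conditional probability at least $1-2^{-m}$.*

*Proof.* Form $m$ consecutive block means. By Chebyshev's inequality, each errs by more than $\varepsilon/3$ with conditional probability at most $1/16$. At least half do so with probability at most $2^m16^{-m/2}=2^{-m}$. Return the first mean lying within $2\varepsilon/3$ of a strict majority of the means, or zero if none does. Outside the failure event such a mean exists and is within $2\varepsilon/3$ of a good one. □

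We call an estimate *accurate* when its error is at most $\varepsilon$.

**Lemma A.2 (Tracking on a line).** *Let $\varphi$ be convex with a 1-Lipschitz derivative, let $0\le\alpha\le1$, and put $G(a)=a-\alpha\varphi'(a)$. Suppose*
$$a_{i+1}=G(a_i)+M_{i+1}-M_i,\qquad \bar a_{i+1}=G(\bar a_i),\qquad \bar a_0=a_0,\quad M_0=0.$$
*If $|M_i|\le m$ for all $i$, then $|a_i-\bar a_i|\le2m$ for all $i$.*

*Proof.* The map $G$ is nondecreasing and 1-Lipschitz. Since $m+M_i\ge0$, induction gives $a_i\le\bar a_i+m+M_i$. Likewise $a_i\ge\bar a_i-m+M_i$. □

**Lemma A.3 (Squared hinges).** *Let $f$ be a convergent sum of terms $(\langle a,x\rangle-b)_+^2$, and put $S_x(v)=f(x+v)+f(x-v)-2f(x)$. Then $S_x(\theta v)\le2\theta^2S_x(v)$ for $|\theta|\le1$.*

*Proof.* Consider one term, with $\alpha=\langle a,x\rangle-b$ and $\omega=\langle a,v\rangle$. If $\alpha\le0$, its contribution is $(|\omega|-|\alpha|)_+^2$. If $\alpha>0$, its contribution lies in $[\omega^2,2\omega^2]$. The claim follows in both cases. □

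For the lower bounds it suffices to treat $r<1/2$. Define
$$\mathcal S_K=\{F(x_t)\le K(t+1)^{-r}\text{ for all }t\ge0\}.$$
We construct a random instance for which $\mathbb P(\mathcal S_K)=0$ for each integer $K\ge1$. Fubini's theorem then gives (5) for almost every realization of the instance.

## B Proof of Theorem 2.1

Let $\mathbb B$ be the closed unit ball. Call an instance *normalized* if $L\le1$, some minimizer $x^*$ lies in $\mathbb B$, and $\mathbb E_t\|g_t\|^2\le1$ whenever $\|x_t\|\le3$. In B.1–B.4 the instance is normalized, implied constants are absolute, and $\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0$.

### B.1 A line search made of rank-one steps

Fix $\Delta\in[\varepsilon,\sqrt\varepsilon]$ and $\nu\in(0,1/2]$. The search starts at a point $x$ with $\|x\|\le2$ and uses a direction $v$ with $\|v\|\le1$. Write its iterates as $x+av$, and put $\varphi(a)=f(x+av)$. Set
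$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad s_j=2^j\varepsilon,\qquad n=\lceil256(J+1)^4(\nu\varepsilon)^{-2}\rceil.$$

A *burst of scale $s$* consists of $n$ iterations with $P_t=\frac{s}{\varepsilon n}\,v\otimes v$. Round $j=0,\dots,J$ runs bursts of scales $s_j,s_{j-1},\dots,s_0$ and then computes an estimate $\hat g$. The search *returns* the current value of $a$ if
$$\langle\hat g,v\rangle\le3\varepsilon\quad\text{and}\quad\big(a\ge\Delta\ \text{ or }\ \langle\hat g,v\rangle\ge-3\varepsilon\big). \tag{S1}$$
It *fails* as soon as $|a|>1$, or if round $J$ does not return. For the analysis, we regard a search or stage as halted at its first inaccurate estimate.

**Lemma B.1 (Line search).** *Suppose $-11\varepsilon\le\varphi'(0)\le-9\varepsilon$. There are random variables $\lambda\in[\varepsilon,2\Delta]$ and $Z\ge0$, determined by the end of the search, such that, conditionally on its start,*
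$$\mathbb EZ^2\le\nu^2\,\mathbb E\lambda^2. \tag{S2}$$
*If its estimates are accurate, the following hold.*

1. *Throughout the search, $|a|\le200(\lambda+Z)$. The search returns if this bound is at most $1$.*
2. *If it returns $b$, then $b\ge\lambda$ and $\varphi(b)\le\varphi(0)-\varepsilon\lambda+4\varepsilon Z$.*
3. *If it returns $b$ and $\lambda<\Delta$, then $-4\varepsilon\le\varphi'(\lambda)\le\varphi'(b)\le4\varepsilon$.*

*Proof.* Let $I=[\ell,\ell']$, where
$$\ell=\min\{2\Delta,\inf\{a:\varphi'(a)\ge-\varepsilon\}\},\qquad \ell'=\sup\{a:\varphi'(a)\le\varepsilon\}\le\infty.$$
An accurate test accepts every point within $\varepsilon$ of $I$.

A noiseless burst is gradient descent with stepsize at most $1$ and total step $s/\varepsilon$. It never crosses a zero of $\varphi'$, and all such zeros lie in $I$. Consequently, during a noiseless burst:

- the distance to $I$ falls by at least $s$, or to zero;
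- $\min(a,\ell)$ does not decrease;
- the distance to $\{\varphi'\le0\}$ does not increase;
- $|a|$ grows by at most $11s$.

Define the *error* $e$ of a burst as twice the largest absolute value of its noise martingale. By Lemma A.2, noise changes each of these four quantities by at most $e$. Doob's inequality gives $\mathbb Ee^2\le16s^2/(\varepsilon^2n)$, conditionally on the start of the burst. Put
$$Z=\sum_j\ \sum_{\text{bursts in round }j}\frac{s_j}{s}\,e,\qquad \lambda=\max\{\varepsilon,\min(a_{\rm end},\ell)\}.$$
In particular, $Z$ bounds the sum of all errors.

We claim that an accurate rejection in round $j$ implies
$$s_j\le\lambda+2Z. \tag{S3}$$
Suppose $Z<s_j/2$, so every burst of that round has $e<s/2$. If the round began within $s_j$ of $I$, each burst would end within $s/2$ of $I$, and the test would accept. The iterate is never more than $Z$ to the right of $I$. The round therefore began to the left of $\ell-s_j$, and the noiseless part of its first burst raised $\min(a,\ell)$ by at least $s_j$. Hence $\lambda\ge s_j-Z$, proving (S3).

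Let $S$ be the value of $s_j$ in the last round started. By (S3), $S\le2\lambda+4Z$. The scales of all bursts sum to at most $4S$, so $|a|\le44S+Z\le200(\lambda+Z)$. Together with (S3) for $j=J$, this proves part 1.

There are at most $(J+1)^2$ bursts. Cauchy–Schwarz gives
$$\mathbb EZ^2\le\frac{16(J+1)^4}{\varepsilon^2n}\,\mathbb ES^2\le\frac{\nu^2}{16}\big(8\,\mathbb E\lambda^2+32\,\mathbb EZ^2\big).$$
The left side is finite because $S\le2$. Rearranging yields (S2).

A returned point satisfies $\varphi'(b)\le4\varepsilon$, and either $b\ge\Delta$ or $\varphi'(b)\ge-4\varepsilon$. Thus $b\ge\varepsilon$. Since also $\ell\ge\varepsilon$, we have $\lambda=\min(b,\ell)$, and part 3 follows. The slope is at most $-\varepsilon$ on $[0,\lambda]$, and it is positive on a portion of $[0,b]$ of length at most $Z$. This proves part 2. □

Call a returning search *short* if $\lambda<\Delta$, and *long* otherwise.

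### B.2 One stage

A stage has a level $\varepsilon$, a failure parameter $\delta\in(0,1]$, and a starting point in $\mathbb B$. It maintains a convex set $Q$, initially $\mathbb B$, and a target $z\in Q$.

| $\mathcal H$ | $\tau$ | $\Gamma$ | Target $z$ | The stage finishes when |
|---|---|---|---|---|
| $\mathbb R^d$ | $\varepsilon^{1/4}$ | $d\log(1/\varepsilon)$ | centroid of $Q$ | $\operatorname{vol}Q<\varepsilon^d\operatorname{vol}\mathbb B$ |
| $\ell_2$ | $\varepsilon^{1/3}$ | $\log(1/\varepsilon)$ | minimum-norm point of $Q$ | $Q=\varnothing$ |

Set $\Delta=\tau^2$ and $\nu=\delta/(c_1\Gamma^2)$. Each *pass* computes an estimate $\hat g$ at the current point $x$ and takes the first applicable action.

1. **Target search.** If $\langle\hat g,z-x\rangle\le-30\varepsilon$, search along $v=\kappa(z-x)$, where $\kappa=10\varepsilon/|\langle\hat g,z-x\rangle|\le1/3$.
2. **Gradient search, in $\ell_2$ only.** If $\|\hat g\|\ge10\varepsilon/\tau$, search along $v=-10\varepsilon\hat g/\|\hat g\|^2$. Here $\|v\|\le\tau$.
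3. **Cut.** Intersect $Q$ with $\{y:\langle\hat g,y-x\rangle\le-40\varepsilon\}$. Then finish or update $z$, as in the table.

The stage *aborts* if a search fails, if a search ends outside $2\mathbb B$, or after $c_0\Gamma^2/\Delta$ passes. The absolute constants $c_0$ and then $c_1$ are chosen sufficiently large.

Choose $m=O(\log(\Gamma/(\varepsilon\delta)))$ in Lemma A.1 so that all estimates in the stage are accurate with probability at least $1-\delta/3$. With accurate estimates, every search meets the hypotheses of Lemma B.1. The stage lasts between $\varepsilon^{-2}$ and
$$(\Gamma/\delta)^{O(1)}\,\varepsilon^{-2}\Delta^{-1} \tag{S4}$$
iterations.

In $\mathbb R^d$ each cut removes the centroid, so there are at most $3\Gamma$ cuts. In $\ell_2$, optimality of $z_i$ gives $\langle z_i,z_j-z_i\rangle\ge0$ for later targets $z_j$, which is (6). A cut taking $z$ to $z'$ has $\langle\hat g,z-z'\rangle\ge10\varepsilon$ and $\|\hat g\|<10\varepsilon/\tau$. Hence $\|z'-z\|\ge\tau$, and there are at most $\Delta^{-1}+1$ cuts.

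### B.3 Room along the path

Let search $k$ go from $p_k$ to $p_{k+1}=p_k+b_kv_k$, with target $z_k$. Put $\mathcal L=\{F\le100\varepsilon\}$, and let $\mathcal L^+$ be its closed $\sqrt\varepsilon$-neighborhood. For $p_k\in\mathcal L$, define
$$R_k=\max\{R\in[0,\tau]:p_k\pm Rv_k\in\mathcal L^+\}\ \ge\ \min\{\tau,\sqrt\varepsilon/\|v_k\|\}. \tag{S5}$$
The rule does not know $R_k$, but its value is determined before search $k$ starts.

**Lemma B.2 (Total room bound).** *Suppose the first $N$ searches satisfy $p_0,\dots,p_N\in\mathcal L$, $\lambda_k\le b_k\le2\tau$, and $\sum_{k<N}b_k\lesssim1$. Then*
$$\sum_{k<N}\frac{\lambda_k}{R_k^2}\lesssim\frac{\Gamma}{\Delta}.$$

*Proof.* Searches with $R_k=\tau$ contribute $O(1/\Delta)$. We bound the others.

*Finite dimension.* Between two cuts, the points advance monotonically along a segment contained in $\mathcal L$. If $D_k$ is the distance from $p_k$ to the nearer end, then $R_k\ge(D_k+\sqrt\varepsilon)/\|v_k\|$.

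The subsegments $[p_k,p_k+\lambda_kv_k]$ have disjoint interiors and lengths at most $2\sqrt\varepsilon$. On each one, the distance $D$ to the nearer end satisfies $D+\sqrt\varepsilon\le3(D_k+\sqrt\varepsilon)$. The whole segment therefore contributes at most
$$18\int_0^\infty\frac{dD}{(D+\sqrt\varepsilon)^2}=\frac{18}{\Delta}.$$
There are at most $3\Gamma+1$ segments.

*Infinite dimension.* Gradient searches have $R_k=\tau$ by (S5), and their total length is $O(\tau)$. Give them weight zero. Give a target search the weight $\mu_k=b_k\kappa_k\le\tau$. Group consecutive searches into $O(1/\tau)$ complete windows of weight in $[\tau,2\tau]$, followed by a remainder of weight below $\tau$.

Let $W$ have a complete window on each side. Over these three windows, let $\zeta_W$ be the diameter of the targets and $h_W$ the total length of the gradient searches. By (6) and bounded overlap,
$$\sum_W\zeta_W^2\le3,\qquad \sum_Wh_W\lesssim\tau.$$
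The points $p_i$ in the three windows have diameter $O(\tau)$. Let $p_-$ be the start of the first window and $p_+$ the end of the third. For a target search $k\in W$, summing the moves gives
$$p_\pm=p_k\pm m_\pm(z_k-p_k)+e_\pm,\qquad m_\pm\in[\tau,4\tau],\qquad \|e_\pm\|\le E_W,$$
where $E_W\lesssim\tau\zeta_W+\tau^2+h_W$. Consequently $\sum_WE_W^2\lesssim\tau^2$.

For $R\le\tau$, the point $p_k\pm Rv_k$ lies within $R\kappa_kE_W/\tau$ of the segment $[p_k,p_\pm]\subset\mathcal L$. Thus, when $R_k<\tau$,
$$\frac{\lambda_k}{R_k^2}\le\frac{\mu_kE_W^2}{\tau^2\varepsilon}.$$
These terms sum to $O(\tau/\varepsilon)$.

The first window, the last complete window and the remainder have total weight at most $5\tau$. There (S5) and $\|v_k\|\le3\kappa_k$ give $\lambda_k/R_k^2\le3\mu_k/\varepsilon$ whenever $R_k<\tau$. They also contribute $O(\tau/\varepsilon)$. Finally, $\tau/\varepsilon=1/\Delta$. □

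### B.4 Stage guarantee

**Lemma B.3 (Halving the gap).** *With conditional probability at least $1-\delta$, both statements hold.*

1. *If the stage finishes, its final point has $F\le48\varepsilon$.*
2. *If its starting point has $F\le96\varepsilon$, then it finishes, all its iterates have $F\lesssim\varepsilon$, and its final point has norm at most $1+O(\tau)$.*

*Proof.* By (S2) and the cap on passes, $\mathbb E\sum_kZ_k\le2c_0\Gamma^2\nu\le\delta/3$. With probability at least $1-2\delta/3$, therefore, all estimates are accurate and $\sum_kZ_k\le1$.

On this event, suppose the stage finishes. Some cut, made at a point $x$, removed a point $y$ of $(1-\varepsilon)x^*+\varepsilon\mathbb B$. We have $F(y)\le\varepsilon$ and $\|y-x\|\le3$, so
$$f(y)\ge f(x)+\langle\hat g,y-x\rangle-3\varepsilon\ge f(x)-43\varepsilon.$$
Thus $F(x)\le44\varepsilon$. Later searches add at most $4\varepsilon$, proving part 1.

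For part 2, call search $k$ *good* if its estimates are accurate, $Z_k\le R_k/200$, and $\sum_{i\le k}Z_i\le1$. By induction and Lemma B.1, every search in an initial run of good searches returns, and
$$b_k\le400\tau^2+\tau\le2\tau,\qquad p_{k+1}\in\mathcal L,\qquad \sum\lambda_k\le100,\qquad \sum b_k\le200\cdot101. \tag{S6}$$
Target searches form convex combinations with points of $\mathbb B$, and gradient searches have total length $O(\tau)$. Hence $\|p_{k+1}\|\le1+O(\tau)\le2$. Every intermediate iterate lies within $400\sqrt\varepsilon$ of $\mathcal L^+$, so it has $F\lesssim\varepsilon$.

Let $\sigma$ be the first search that is not good, or the last search if all are good. Lemma B.2 applies to the searches before $\sigma$, and $\lambda_\sigma/R_\sigma^2\le2\Delta/\varepsilon\le2/\Delta$. Both $R_k$ and the event $\{k\le\sigma\}$ are determined when search $k$ starts. By (S2),
$$\mathbb P(Z_\sigma>R_\sigma/200)\lesssim\mathbb E\sum_{k\le\sigma}\frac{Z_k^2}{R_k^2}\le2\nu^2\Delta\,\mathbb E\sum_{k\le\sigma}\frac{\lambda_k}{R_k^2}\lesssim\nu^2\Gamma.$$
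This is at most $\delta/3$ for large $c_1$.

It remains to count passes when every search is good. There are at most $100/\Delta$ long searches. A gradient search is long, because its slope changes by at most $\tau^2\Delta<5\varepsilon$ on $[0,\Delta]$.

At the start of a target search, $-\langle\nabla f(x),z-x\rangle$ lies in $[27\varepsilon,9]$. A short search multiplies its absolute value by at most $4/9$. Hence at most $O(\log(1/\varepsilon))$ consecutive passes are short searches. With the bound on cuts, there are $O(\Gamma^2/\Delta)$ passes. For large $c_0$ the stage does not abort. □

### B.5 Completion of the upper-bound proof

Consider any admissible instance. Set $\Lambda_0=0$. When stage $k\ge1$ begins at $x$, put
$$\Lambda_k=\max\{\Lambda_{k-1}+1,\|x\|\},\qquad f_k(y)=\Lambda_k^{-3}f(\Lambda_ky).$$
Run the stage on $f_k$ from $x/\Lambda_k$, with gradients $\Lambda_k^{-2}g_t$ and $\delta=k^{-2}$. A preconditioner $P$ in these variables is $P/\Lambda_k$ in (1). Use level $\varepsilon_0$ initially and after an abort. After a finished stage, halve the level.

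Since $\Lambda_k\ge k$, the instance is normalized for all $k$ beyond a deterministic index. Indeed, its smoothness constant is $L/\Lambda_k$, and (3) bounds its second moment on $3\mathbb B$ by $O(\Lambda_k^{-2})$. For large $k$, its starting gap is also at most $2L/\Lambda_k\le96\varepsilon_0$.

By Borel–Cantelli, both conclusions of Lemma B.3 hold at all late stages. Every sufficiently late stage meets the hypothesis of part 2. After an abort, this follows from the preceding bound. After a finished stage, it follows from part 1 and the monotonicity of $\Lambda_k$.

All late stages therefore finish, and their levels satisfy $\varepsilon_k\asymp2^{-k}$. Moreover,
$$\Lambda_{k+1}\le\max\{\Lambda_k+1,(1+O(\tau_k))\Lambda_k\},$$
so $\Lambda_k=O(k)$. Every iterate of stage $k$ has $F(x_t)=O(k^32^{-k})$.

Write $\rho=2/5$ for $\mathbb R^d$ and $\rho=3/8$ for $\ell_2$, so that $\varepsilon^{-2}\Delta^{-1}=\varepsilon^{-1/\rho}$. By the duration bounds in B.2, a time $t$ in stage $k$ satisfies $k=O(\log t)$ and $t=O(k^{O(1)}2^{k/\rho})$. This proves (4). □

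## C Proof of Theorem 2.2 in Infinite Dimension

Fix $r\in(3/8,1/2)$ and $\gamma>0$ with $c:=2r/3-1/4-\gamma>0$. Implied constants may depend on $r$, $\gamma$ and $K$.

### C.1 The instance

Choose positive numbers $\ell_j$ with $\sum_{j\ge1}\ell_j^2=1/2$ and $\ell_{2^k}=1/(2k)$ for $k\ge1$. With $\ell_0=y_0=1$, define
$$\Phi(y)=\sum_{j\ge1}\ell_{j-1}^2\ell_j^2\Big(\frac{2y_{j-1}}{\ell_{j-1}}-1-\frac{y_j}{\ell_j}\Big)_+^2.$$
The deficits $d_j=1-y_j/\ell_j$ satisfy $d_0=0$ and $d_j\le2d_{j-1}+\sqrt{\Phi(y)}/(\ell_{j-1}\ell_j)$. We can therefore choose integers $N_j\ge\max\{4,j\}$ such that
$$\Phi(y)\le jN_j^{-r}\quad\Longrightarrow\quad y_j>3\ell_j/4. \tag{S7}$$
Put
$$\mu_j=\frac{\ell_j}{N_j},\quad \delta_j=\frac{\mu_j}{\sqrt{N_j}},\quad D_j=\Big\lceil\frac{2^j(N_j+1)^2}{\delta_j^2}\Big\rceil,\quad \beta_{j,m}=\frac{\ell_j}2\Big(1+\frac m{N_j}\Big).$$

*Group $j$* consists of unit vectors $e_j,u_{j,1},\dots,u_{j,N_j}$. Each is supported on its own block of $D_j$ coordinates, where its entries are independent uniform signs times $D_j^{-1/2}$. These fixed blocks partition the coordinates of $\ell_2$. Let $D(n)$ be the size of the block containing coordinate $n$, and write $y_j(x)=\langle e_j,x\rangle$. Define
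$$f(x)=\Phi(y(x))+\sum_j\sum_{m=1}^{N_j}\Big(\frac{y_j(x)-\beta_{j,m}}{\sqrt{N_j}}-\langle u_{j,m},x\rangle\Big)_+^2+\sum_n\big(|x(n)|-D(n)^{-1/2}\big)_+^2. \tag{S8}$$
We call the three parts the *chain*, the *walls* and the *box*.

All three are sums of squared hinges, and they vanish at
$$\sum_j\ell_j\Big(e_j+N_j^{-1/2}\sum_mu_{j,m}\Big)\in\ell_2.$$
The hinge vectors $a$ satisfy $\sum_a\langle a,v\rangle^2\le(10+2+2)\|v\|^2$. Thus $f$ is finite, convex and 28-smooth, with minimum zero.

Set $n_0(x)=\nabla f(x)$ and $n_j(x)=e_j\mathbf 1\{y_j(x)\ge\ell_j/3\}$. The oracle draws an index $J$ with probabilities $p_0=1/2$ and $p_j=\ell_j^2$. It independently draws a symmetric $\zeta$ with $\mathbb P(|\zeta|>a)=(1+a)^{-2-\gamma}$, and returns
$$g=\chi\,n_J(x),\qquad \chi=\zeta+2\cdot\mathbf 1\{J=0\}.$$
This oracle satisfies (3).

Fix a large power of two $j$. Define the *frontier*
$$Y_t=\max\{\ell_j/2,\ y_j(x_0),\dots,y_j(x_t)\}.$$

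### C.2 Unvisited directions stay hidden

For $t\ge-1$, let $\mathcal R_t$ contain the vectors of groups $i\le j/2+t+1$, except those $u_{j,m}$ with $\beta_{j,m}>Y_t+\mu_j$. Call $x_t$ *blind* if $|\langle u,x_t\rangle|\le\delta_i$ for every $i$ and every vector $u\notin\mathcal R_{t-1}$ of group $i$.

**Lemma C.1 (Hiding).** *The probability that $\mathcal S_K$ occurs and some $x_t$ with $t\le N_j$ is not blind is at most $4K2^{-j/2}$.*

*Proof.* At a blind $x_t$, every hinge involving a vector outside $\mathcal R_t$ has a strictly negative argument. For groups beyond $j/2+t+1$, this follows from $\delta_i\le\ell_i/8$ and $\sqrt{N_i}\delta_i\le\ell_i/4$. For the withheld walls of group $j$, it follows from $\beta_{j,m}>Y_t+\mu_j$. Also $n_i(x_t)=0$ when $e_i\notin\mathcal R_t$.

Simulate the run using, at time $t$, only the box and the terms and noise directions whose vectors lie in $\mathcal R_t$. The simulated and true runs agree up to and including the first iterate that is not blind. In the simulation, a vector need not be sampled until it enters $\mathcal R_t$. Given the simulated history through $x_t$, the vectors outside $\mathcal R_{t-1}$ thus have their original distributions.

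If the box term at $x_t$ is at most $K$, each block of $x_t$ has norm at most $2\sqrt K$. By Chebyshev's inequality, a given hidden vector of group $i$ then violates blindness with probability at most $4K/(D_i\delta_i^2)$. Each of the $N_i+1$ vectors is hidden at no more than $N_i+1$ of the times considered. The union bound is $\sum_{i>j/2}4K2^{-i}$. □

### C.3 The frontier advances slowly

**Lemma C.2 (Advance in one time block).** *Fix the vectors, an integer $T\ge1$, and numbers $\varepsilon>0$ and $0<w\le\ell_j/12$. Put*
$$\mathcal K_t=\{x:f(x)\le\varepsilon,\ y_j(x)\le Y_t+w\}.$$
*Let $\sigma$ be the smaller of $2T$ and the first $t\ge T$ with $x_{t+1}\notin\mathcal K_t$. If $f(x_T)>\varepsilon$, set $\sigma=T$ instead. Then*
$$\mathbb E(Y_\sigma-Y_T)\lesssim\ell_j^{-2}\,T^\gamma\big(w+\sqrt{w\varepsilon}\,T^{1/4}\big).$$

*Proof.* Call $t\in[T,2T)$ *live* if $f(x_T)\le\varepsilon$ and $t\le\sigma$. This is determined at time $t$ and implies $x_t\in\mathcal K_t$. All sums below run over live times. We study the sequence $x_{t\wedge\sigma}$, which omits the exit step.

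*Step 1: room.* Define
$$R_i=\sup\{R\ge0:x_t\pm RP_tn_i(x_t)\in\mathcal K_t\},\qquad \pi_t=\sum_ip_i(3+R_i)^{-2}.$$
By convexity, the conditional probability of an exit is at least $\frac12\sum_ip_i(3+R_i)^{-2-\gamma}\ge\frac12\pi_t^{1+\gamma/2}$. There is at most one live exit, so $\mathbb E\sum\pi_t^{1+\gamma/2}\le2$. Hölder's inequality gives
$$\mathbb E\sum\pi_t\le2T^\gamma. \tag{S9}$$

Call a step *tame* if $|\zeta|+2\le R_J/4$. A tame step does not exit. The law of $\zeta$ gives
$$\mathbb P(\text{not tame}\mid\mathcal F_t)\lesssim\pi_t,\qquad \mathbb E_t[(\chi/R_J)^2;\text{tame}]\lesssim\pi_t.$$
Let $\theta_t$ be the probability of tameness given $\mathcal F_t$ and $J=0$. Symmetry of $\zeta$ gives
$$\mathbb E_t[x_{t+1}-x_t;\text{tame}]=-\theta_tP_t\nabla f(x_t). \tag{S10}$$

*Step 2: descent.* Put $\mathcal E_t=\theta_t\langle\nabla f(x_t),P_t\nabla f(x_t)\rangle$. Convexity gives $f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+S_x(v)$. On a tame step, Lemma A.3 bounds the last term by $4\varepsilon(\chi/R_J)^2$. Any other retained step raises $f$ by at most $\varepsilon$. The conditional increment of $f$ is therefore at most $-\mathcal E_t+O(\varepsilon\pi_t)$. Summing and using (S9),
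$$\mathbb E\sum\mathcal E_t\lesssim\varepsilon T^\gamma. \tag{S11}$$

*Step 3: advance.* Put
$$H_t=Y_t-y_j(x_t),\qquad V_t=Y_t+\frac{(w-H_t)_+^2}{2w},\qquad \eta=y_j(x_{t+1})-y_j(x_t).$$
Then $Y_t\le V_t\le Y_t+w/2$. A retained step that is not tame raises $V$ by at most $2w$.

The definition of $R_i$ gives $R_i|\langle e_j,P_tn_i(x_t)\rangle|\le H_t+w$. A tame step thus has
$$|\eta|\le(H_t+w)|\chi|/R_J\le(H_t+w)/4.$$
If $H_t>2w$, it leaves $V$ unchanged.

Suppose $H_t\le2w$. Whether or not the frontier moves,
$$V_{t+1}\le Y_t+\frac{(w-H_t+\eta)_+^2}{2w}\le V_t+\frac{(w-H_t)_+}{w}\,\eta+\frac{\eta^2}{2w}.$$
The quadratic term contributes $O(w\pi_t)$ on tame steps. By (S10) and (7),
$$|\mathbb E_t[\eta;\text{tame}]|\le\min\Big\{w,\sqrt{\langle e_j,P_te_j\rangle\,\mathcal E_t}\Big\}.$$
Here $y_j(x_t)\ge\ell_j/3$, so $n_j(x_t)=e_j$ and $R_j\langle e_j,P_te_j\rangle\le3w$. If $R_j<1$, then $w\le16w\pi_t/\ell_j^2$. Otherwise $\langle e_j,P_te_j\rangle\le12w\sqrt{\pi_t}/\ell_j$.

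In all cases the conditional increment of $V$ is at most a constant times
$$\ell_j^{-2}\big(w\pi_t+w^{1/2}\mathcal E_t^{1/2}\pi_t^{1/4}\big).$$
Sum this bound, apply Hölder's inequality with exponents $2,4,4$, and use (S9) and (S11). □

### C.4 Completion of the lower-bound proof

Apply Lemma C.2 for $T=j/4,\,j/2,\,j,\dots$, with $\varepsilon=KT^{-r}$ and $w=4\varepsilon^{1/3}$. For large $j$, we have $j\ge K$ and $w\le\ell_j/12$. The expected advances sum to $O(\ell_j^{-2}j^{-c})$.

Suppose $\mathcal S_K$ occurs and all iterates through time $N_j$ are blind. Then $Y_{j/4}=\ell_j/2$. By (S7), the first time $t^*$ with $Y_{t^*}>3\ell_j/4$ is at most $N_j$.

We claim that there is no exit at a time $t<t^*$. If $t\in[T,2T)$, then $f(x_{t+1})<\varepsilon$ and $\mu_j\le1/N_j\le w/4$. Suppose $y_j(x_{t+1})>Y_t+w$. At least $wN_j/4$ walls have
$$\beta_{j,m}\in(Y_t+w/4,\ Y_t+w/2].$$
Their vectors are outside $\mathcal R_t$. By blindness, each contributes at least $(w/2-\mu_j)^2/N_j\ge w^2/(16N_j)$ to $f(x_{t+1})$. This gives $f(x_{t+1})\ge w^3/64=\varepsilon$, a contradiction.

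The advances in Lemma C.2 therefore total at least $\ell_j/4$ on this event. Markov's inequality and Lemma C.1 yield
$$\mathbb P(\mathcal S_K)\lesssim2^{-j/2}+\ell_j^{-3}j^{-c}.$$
Since $\ell_j=1/(2\log_2j)$, the right side tends to zero. □

## D Proof of Theorem 2.2 in Finite Dimension

The objective and oracle involve only the first coordinate, which we denote by $x$. Fix $r\in(2/5,1/2)$, and put $c=5r/2-1$ and $M=\lceil8/c\rceil$.

### D.1 Nested plateaus

Set
$$\ell_1=1,\qquad h_k=(\ell_k/8)^M,\qquad s_k=h_k^M,\qquad \ell_{k+1}=s_k.$$
Let $I_k=(a_k,a_k+\ell_k)$ with $a_1=0$. Draw $b_k$ uniformly from the left half of $I_k$, and put $a_{k+1}=b_k+s_k-s_{k+1}$.

Reading from left to right across $I_k$, the derivative $f'$:

- equals $-s_k$ up to $b_k$;
- rises with slope one to $-s_{k+1}$;
- is defined recursively on $I_{k+1}$;
- rises with slope one from $h_{k+1}$ to $h_k$, and then stays constant.

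Extend $f'$ by constants outside $I_1$, and by zero at the common point of the intervals. It is nondecreasing and 1-Lipschitz, and that common point is the unique minimizer.

With independent uniform $U_t\in(0,1)$, the oracle returns $1/f'(x_t)$ if $U_t\le f'(x_t)^2$, and zero otherwise. It is unbiased with second moment at most one.

Fix $k$ and drop that index. For points of $I$ and $y\ge0$,
$$F(b-y)\ge sy,\qquad F(b+3h+y)\ge hy,\qquad F(b+2s+y)\ge hy^2/2. \tag{S12}$$

Let $x^m$ be the reference run whose oracle uses the true derivative outside $I$. Inside $I$, it uses $h$ before time $m$ and $-s$ from time $m$ onward. We allow $m=\infty$. Given $b_1,\dots,b_{k-1}$, these runs are independent of $b$. We show that $\mathcal S_K$ confines $b$ to a small set determined by them and the $U_t$. On $\mathcal S_K$, the true run eventually stays in $I_{k+1}\subset(b,b+2s)$.

### D.2 First landing on the plateau

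Let $m$ be the first time that $x_t\in I$ and $x_t\le b+3h$. Through time $m$, the true run equals $x^\infty$.

Put $t_1=\lceil h^{-5/2}\rceil$, and let $t_1'$ be the first $t\ge t_1$ with $x^\infty_t\in I$. Let $E$ be the union of the following intervals:

- $[x-3h,x]$, for each point $x\in I$ visited by $x^\infty$ before $t_1$;
- $[x-3h-Kh^c,x]$ for $x=x^\infty_{t_1'}$, if $t_1'$ is finite.

The reference run leaves a point of $I$ only when $U_t\le h^2$. Hence
$$\mathbb E|E|\le3h(2+h^2t_1)+Kh^c=O(h^c).$$

Suppose $\mathcal S_K$ occurs and $b\notin E$. The second inequality in (S12) excludes $m>t_1'$. Thus $m\in\mathcal M:=\{0,\dots,t_1-1,t_1'\}$, and the definition of $E$ gives $x_m<b$.

### D.3 Crossing the plateau

Let $m'>m$ be the first later time that $x_t\in I$ and $x_t\ge b$. Through time $m'$, the true run equals $x^m$. Put
$$t_2=\lceil s^{-5/2}\rceil,\qquad u_t=2s+\sqrt{2K/h}\,(t+1)^{-r/2}.$$
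Let $t_2'$ be the first $t\ge\max\{t_2,m\}$ with $x^m_t\in I$.

If $m'\ge t_2'$, then (S12) places $b$ within $Ks^c+u_{t_2}$ of $x^m_{t_2'}$.

Otherwise $m'<t_2$. Let $t$ be the last time before $m'$ at which the run was in $I$. It moved from the plateau at that time, so $U_t\le s^2$. By (S12), $b$ lies at most $u_t$ to the left of the next point that $x^m$ visits in $I$.

For each $m\in\mathcal M$, these two cases confine $b$ to a set of length at most
$$2(Ks^c+u_{t_2})+\sum_{t<t_2}\mathbf 1\{U_t\le s^2\}\,u_t.$$
This bound does not depend on $m$. Its expectation is $O(h^{-1/2}s^{c/2})$, because $s^2t_2^{1-r/2}=O(s^{c/2})$. The union over $m\in\mathcal M$ has expected length $O(h^{-3}s^{c/2})=O(h)$.

Since $b$ is uniform on an interval of length $\ell_k/2$,
$$\mathbb P(\mathcal S_K)=O(h_k^c/\ell_k)=O(\ell_k^7).$$
Letting $k\to\infty$ completes the proof. □

## E Proof of Proposition 2.4

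We use only two coordinates, so it suffices to consider the leading $2\times2$ block of $P_t$. With $e=(1,1)$, either hypothesis gives $\|P_t\|\lesssim\|P_te\|$.

Choose $q\in(1/3,r)$, $0<\gamma<r-q$, $0<c<(3q-1)/4$, and $m\ge2/c$. Let $\psi(0)=\psi'(0)=0$ and $\psi''(y)=\min\{|y|^m,1\}$. Define
$$f_\theta(x)=\langle e,x\rangle^2+\psi(y(x)-\theta),\qquad y(x)=x(1)-x(2),$$
with $\theta$ uniform on $[0,1]$. Add i.i.d. noise $\xi_t$ with density proportional to $(1+\|\xi\|^2)^{-2-\gamma/2}$. This noise is isotropic, has finite variance, and has marginal tails of order $a^{-2-\gamma}$.

*A fast objective rate forces fast iterate convergence.* By symmetry, the conditional probability that $f_\theta(x_{t+1})>K(t+2)^{-r}$ is at least a constant times $\min\{1,t^{r/2}\|P_t\|\}^{2+\gamma}$. On $\mathcal S_K$, conditional Borel–Cantelli and Hölder's inequality give
$$\sum_tt^q\|P_t\|^2<\infty.$$

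Put $\mathcal E_t=\langle\nabla f_\theta(x_t),P_t\nabla f_\theta(x_t)\rangle$ and $V_t=t^qf_\theta(x_t)$. For $t\ge1$, smoothness gives
$$\mathbb E_tV_{t+1}\le V_t-t^q\mathcal E_t+t^{q-1}f_\theta(x_t)+O\big(t^q\|P_t\|^2(1+f_\theta(x_t))\big).$$
The last two terms are summable on $\mathcal S_K$, so $\sum t^q\mathcal E_t<\infty$ there. Moreover,
$$t^c\|P_t\nabla f_\theta(x_t)\|\le(t^q\mathcal E_t)^{1/2}\,(t^q\|P_t\|^2)^{1/4}\,(t^{4c-3q})^{1/4},$$
which is summable by Hölder's inequality.

The martingale series $\sum t^cP_t\xi_t$ converges on $\mathcal S_K$, since $2c<q$ makes its conditional variances summable. Thus $\sum t^c(x_{t+1}-x_t)$ converges. Summation by parts gives $x_t=x_\infty+o(t^{-c})$, and $x_\infty$ is a minimizer. Up to a null set, $\mathcal S_K$ is therefore contained in the union, over integers $K'$, of the events
$$E_\theta=\{|y(x_t)-\theta|\le K'(t+1)^{-c}\text{ for all }t\}.$$

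*Such convergence has probability zero.* Fix $K'$ and a large $T$, and put $\delta=T^{-c/2}$. Compare parameters $\theta'$ and $\theta\in[\theta',\theta'+\delta]$. Stop at $T$, or at the first violation of the inequality defining $E_\theta$.

Before stopping, the two mean gradients differ by $O(\delta(t+1)^{-cm/2})=O(\delta/(t+1))$. The noise log-density has bounded Hessian, so a shift by $v$ costs $O(\|v\|^2)$ in Kullback–Leibler divergence. By the chain rule, the stopped runs have divergence $O(\delta^2)$. Pinsker's inequality gives
$$\mathbb P_\theta(E_\theta)\le\mathbb P_{\theta'}\big(|y(x_T)-\theta|\le K'\delta^2\big)+O(\delta).$$
The average of the right side over $\theta\in[\theta',\theta'+\delta]$ is $O(\delta)$. Covering $[0,1]$ by such intervals and letting $T\to\infty$ yields $\int_0^1\mathbb P_\theta(E_\theta)\,d\theta=0$. Hence $\mathbb P(\mathcal S_K)=0$. □
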